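\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\loo}{\operatorname{loo}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Leave-One-Out is not Always Reliable,\\ Even for Support Vector Machines and Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small leave-one-out error gives a small expected risk and, through Markov's inequality, a weak tail bound. In 1974 Vapnik and Chervonenkis asked whether the classification algorithms of practical interest enjoy a high probability bound as well. The known counterexample for the one-inclusion graph algorithm rests on adversarial tie-breaking and leaves this question open. We answer it negatively, in its distribution-free form, for support vector machines, logistic regression and least squares. These methods have no ties to break, and our distributions are noiseless and linearly separable.

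For support vector machines and logistic regression, Markov's inequality is tight up to a constant factor over the whole range of confidence levels. Moreover, the leave-one-out error rate and the risk can differ by $1-o(1)$ with probability $1-o(1)$. For least squares, we give a distribution under which every sample of every size has at most one leave-one-out mistake, and yet the risk is at least $1/4$ with probability $\Omega(1/n)$. The reason is that these convex programs can test membership in a Varshamov--Tenengolts code. In fact, a support vector machine can follow any prescribed Boolean circuit in choosing which unseen points to misclassify.
\end{abstract}

\section{Introduction and main results}

The leave-one-out argument is among the earliest tools of statistical learning theory \cite{LB67,VC74}. Consider a learning algorithm that is symmetric in its input, and a sample $\bar S_m$ of $m$ independent examples from a distribution $P$. Let $\err_P(\bar S_m)$ be the misclassification probability of the classifier trained on $\bar S_m$. Let $\loo(\bar S_m)$ be the number of examples in $\bar S_m$ that are misclassified when the algorithm is trained on the other $m-1$. By exchangeability, $\E\,\err_P(\bar S_n)=\E\,\loo(\bar S_{n+1})/(n+1)$. So if the leave-one-out count is at most $d$, then
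\begin{equation}\label{eq:markov}
\E\,\err_P(\bar S_n)\le\frac{d}{n+1},\qquad\text{and}\qquad \err_P(\bar S_n)\le\frac{d}{(n+1)\delta}\quad\text{with probability at least }1-\delta .
\end{equation}
The same number of mistakes on an independent test set of size $n$ would certify the much stronger bound
\begin{equation}\label{eq:holdout}
\err_P(\bar S_n)=O\!\left(\frac{d+\log(1/\delta)}{n}\right).
\end{equation}

For arbitrary algorithms the gap between \eqref{eq:markov} and \eqref{eq:holdout} is real. Lunts and Brailovsky \cite{LB67} already had an example of this kind. More recently, Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ22} refuted a conjecture of Warmuth \cite{War04} by showing that \eqref{eq:markov} is tight for some one-inclusion graph algorithms \cite{HLW94}. Their proof uses the freedom to orient the one-inclusion graph separately for every sample. A convex program with a unique solution offers no such freedom, and one may hope that the algorithms people actually run behave better. As recalled in \cite[Section 2]{ACSZ22}, Vapnik and Chervonenkis raised this possibility.

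\begin{question}[Vapnik and Chervonenkis {\cite[Chapter VI, Section 7]{VC74}}]
For the classification algorithms of practical interest, does a small leave-one-out error come with a risk that is small with high probability?
\end{question}

The question is informal. We read it as asking for a distribution-free guarantee, such as those known for nearest neighbor rules \cite{RW78,DW79}. We show that the answer is negative for the standard linear classifiers, including the maximum margin classifier of Vapnik and Chervonenkis themselves.

A linear classifier $w\in\R^p$ gives the example $(x,y)\in\R^p\times\{\pm1\}$ the \emph{score} $y\ip wx$, and misclassifies it if this score is not positive. A distribution is \emph{separable} if it has finite support and some $w$ classifies all of it correctly. The \emph{hard-margin support vector machine} (SVM) returns the shortest $w$ whose training scores are all at least $1$. By a \emph{margin method} we mean either this algorithm or the minimizer of
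\begin{equation}\label{eq:rerm}
\sum_{i=1}^m\ell\big(y_i\ip w{x_i}\big)+\lambda_m\|w\|^2 ,
\end{equation}
where $(\lambda_m)$ is any prescribed positive sequence and $\ell(t)$ is one of $(1-t)_+$, $(1-t)_+^2$, $\log(1+e^{-t})$ and $e^{-t}$. This covers soft-margin SVMs and regularized logistic regression.

\begin{theorem}\label{thm:main}
There are absolute constants $c,n_0>0$ for which the following holds. Fix a margin method, integers $n\ge n_0$ and $d\ge1$, and $\delta\in[d/n,1/8]$. There is a separable distribution $P$ in dimension $O(d/\delta)$ such that:
\begin{enumerate}
\item[(a)] for every $m\in[n/2,2n]$, we have $\loo(\bar S_m)\le d$ with probability at least $1-e^{-c\sqrt n}$;
\item[(b)] with probability at least $\delta$,
\[
\loo(\bar S_n)=0\qquad\text{and}\qquad \err_P(\bar S_n)\ge\frac{d}{64\,n\delta}.
\]
\end{enumerate}
\end{theorem}

By (a), the expected risk is at most $d/(n+1)+e^{-c\sqrt n}$. By (b), Markov's inequality is tight. If we drop the requirement that the expected risk be small, the leave-one-out estimate can be as inaccurate as a number in $[0,1]$ can be.

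\begin{theorem}\label{thm:parity}
For every margin method there are separable distributions $P_n$ such that, as $n\to\infty$,
\[
\Big|\tfrac1n\loo(\bar S_n)-\err_{P_n}(\bar S_n)\Big|\to1\quad\text{in probability}.
\]
Moreover, with probability at least $1/2-o(1)$, we have $\loo(\bar S_n)=0$ and $\err_{P_n}(\bar S_n)=1-o(1)$.
\end{theorem}

Both theorems also hold for the hard-margin SVM with an intercept or with a Gaussian kernel (Remark~\ref{rem:kernel}). Their proofs have two features that one might suspect are essential: a rare set of samples is excluded, and unseen points receive scores close to zero. For least squares we remove both. Here \emph{ridge regression} minimizes $\sum_i(y_i-\ip w{x_i})^2+\lambda\|w\|^2$, and $\lambda=0$ stands for the least squares solution of minimum norm.

\begin{theorem}\label{thm:ls}
Fix $n\ge2$, $\lambda\ge0$ and $\eta\in(0,1)$. There is a separable distribution in dimension $2n$ under which ridge regression satisfies:
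\begin{enumerate}
\item[(a)] on every sample of every size, all but at most one of the leave-one-out scores lie in $[1-\eta,1+\eta]$;
\item[(b)] with probability at least $1/(16n)$ over $\bar S_n$, a set of examples of mass at least $1/4$ receives scores below $-1/\eta$.
\end{enumerate}
\end{theorem}

On this distribution least squares has the same worst-case leave-one-out guarantee as the one-inclusion graph algorithm for a class of VC dimension one. It also fails in the same way as the orientations of \cite{ACSZ22}.

Small scores are not essential for the SVM either. Our last result says that, once a fixed list of examples is in the sample, the SVM can err according to any prescribed rule, and do so with large margins.

\begin{theorem}\label{thm:circuit}
Let a circuit with $s$ NOR gates map the indicator vector of $S\subseteq[N]$ to bits $o_1(S),\dots,o_N(S)$, and let $\eta\in(0,1)$. There is a separable set consisting of $N$ numbered examples and at most $2N+s+1$ further examples, called anchors, with the following property. Train the hard-margin SVM on all anchors and on the examples numbered by $S$. Then each example $j\notin S$ has score at least $1-\eta$ if $o_j(S)=0$, and at most $-1/\eta$ if $o_j(S)=1$.
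\end{theorem}

\subsection{Proof overview}

We start from the idea of \cite{ACSZ22}. Attach to each point $j$ an integer $a_j$, and to each training set $S$ the checksum $\sigma(S)=\sum_{j\in S}a_j$. Suppose an algorithm errs on the unseen points exactly when $\sigma(S)\equiv r\pmod q$. When the $a_j$ are consecutive integers, these sets form a Varshamov--Tenengolts (VT) code \cite{VT65}. A left-out point $j$ is then misclassified only if $a_j\equiv\sigma(S)-r$, so there are few leave-one-out mistakes. Still, the training set is a codeword with probability about $1/q$. In \cite{ACSZ22} this behavior is written into the algorithm. Here the algorithm is given, and the behavior has to come from the geometry of the data.

For margin methods we use nearly orthogonal points. Every point in the sample then has a dual variable close to $1$, so the SVM essentially adds up its training vectors. A coordinate of this sum can hold any affine function of $\sigma(S)$. An anchor placed on that coordinate axis forces the coordinate to be nonnegative, and so replaces it by its positive part. With several anchors, the score of an unseen point becomes an arbitrary piecewise linear function of $\sigma(S)$. The checksum is concentrated within $O(\sqrt n)$ periods of the code, so $O(\sqrt n)$ anchors suffice. This is few enough for all of them to appear in the sample.

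For least squares we use Fourier features on equally spaced points of the circle. Trigonometric interpolation at an even number of nodes, with the phase of the top frequency fixed, is singular exactly when the nodes have a prescribed sum modulo $2\pi$. So the VT code is already present in the interpolation problem. Penalizing high frequencies steeply makes least squares perform this interpolation, and a small shift of the phase turns each singularity into a blow-up.

Section~\ref{sec:related} discusses earlier work and the limits of our results. Section~\ref{sec:prelim} fixes notation and proves two limiting statements. Section~\ref{sec:constr} contains the constructions.

\section{Related work and discussion}\label{sec:related}

\paragraph{Earlier negative results.}
The closest work is \cite{ACSZ22}, from which we take the use of VT codes to coordinate errors. Kearns and Ron \cite{KR99} showed with specially designed algorithms that the leave-one-out estimate can be very inaccurate without a stability assumption. The parity trick behind Theorem~\ref{thm:parity} is standard in such examples. What is new here is that an unmodified convex method carries it out. Among natural algorithms, the majority rule has leave-one-out mean squared error $\Theta(n^{-1/2})$; see Nachum, Urbanke and Weinberger \cite{NUW26}. In Theorem~\ref{thm:parity} the mean squared error tends to $1$.

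In regression, the Forster--Warmuth estimator can have constant excess risk with constant probability despite its leave-one-out guarantee \cite{MVZ21}. That example uses the fact that an excess risk can be negative, which has no analogue for the binary loss. It is also well known that least squares is unstable when the sample size is close to the dimension \cite{HMRT22}. Theorem~\ref{thm:ls} uses a related instability, but confines it to a code, so that the leave-one-out bound survives on every sample.

\paragraph{Stability and compression.}
Uniform stability gives exponential bounds for Lipschitz surrogate losses when the features are small relative to the regularization \cite{BE02}. Our distributions lie outside this regime. Likewise, their radius is too large relative to their margin for the radius--margin bound of \cite{VC74} to be informative; see \cite{RR26} for a recent account of that bound. The size of a stable compression set, such as the set of support vectors, does control the risk with high probability \cite{BHMZ20,GC26}. Our theorems show that it cannot be replaced by the number of leave-one-out mistakes.

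In dimension $p$ the hard-margin SVM has risk $O((p+\log(1/\delta))/n)$ \cite{BHMZ20}. For this algorithm and small $\delta$, the dimension $O(d/\delta)$ in Theorem~\ref{thm:main} is therefore optimal. Finally, a worst-case leave-one-out bound can always be turned into \eqref{eq:holdout} by aggregating predictors trained on prefixes of the sample \cite{ACSZ23}. Theorem~\ref{thm:ls} shows that some such modification is needed even for least squares.

\paragraph{Tools.}
Evaluating a circuit by a linear program is an old idea from complexity theory \cite{DLR79}, and Theorem~\ref{thm:circuit} adapts it to the SVM. The passage from kernel interpolation to polynomial interpolation is modeled on the flat limit of Driscoll and Fornberg \cite{DF02}. Lemma~\ref{lem:transfer} is a case of a theorem of Rosset, Zhu and Hastie \cite{RZH03}, and we include its short proof.

\paragraph{What remains open.}
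As in \cite{ACSZ22}, our distributions depend on the sample size. They are built to be hard, and we make no claim about typical data. For margin methods, our leave-one-out bound holds only on samples that contain every anchor twice. We do not know whether a leave-one-out bound that holds on \emph{every} sample implies \eqref{eq:holdout} for the SVM. For least squares it does not, by Theorem~\ref{thm:ls}.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. All the algorithms above depend on an example $(x,y)$ only through $z=yx$, whose score is $\ip wz$. We therefore describe distributions of $z$. To obtain labelled data, draw a uniform sign $y$ independently of $z$ and put $x=yz$. If some $w^\star$ gives every $z$ a positive score, then $y=\operatorname{sign}\ip{w^\star}x$, so the labels are balanced and noiseless.

Each distribution is supported on numbered points $z_1,\dots,z_N$ and possibly some anchors. For a sample $\bar S$, the \emph{training set} $S\subseteq[N]$ lists the numbered points that occur in it. The hard-margin SVM ignores multiplicities. The first lemma lets us work with this algorithm alone.

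\begin{lemma}\label{lem:transfer}
Fix a finite separable set $\mathcal Z$, an integer $M$ and a margin method. The following holds for all large $R$. Take any nonempty sample from $\mathcal Z$ of size at most $M$, and any $z\in\mathcal Z$ to which the hard-margin SVM gives a nonzero score. If the margin method is trained on the sample multiplied by $R$, it gives $Rz$ a score of the same sign.
\end{lemma}

\begin{proof}
There are finitely many samples, so fix one, of size $m$, with hard-margin solution $w^\star$. Multiplying the data by $R$ amounts to dividing $\lambda_m$ by $R^2$. It is therefore enough to show that the minimizer $w_\lambda$ of \eqref{eq:rerm} converges in direction to $w^\star$ as $\lambda\to0$. By separability, its total loss tends to $0$.

For the two hinge losses, comparison with $w^\star$ gives $\|w_\lambda\|\le\|w^\star\|$. Every limit point has all training scores at least $1$, and so equals $w^\star$.

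For the other two losses, $r=\|w_\lambda\|/\|w^\star\|\to\infty$. Let $\gamma$ be the smallest training score of $w_\lambda/r$. Comparison with $rw^\star$, which has the same norm as $w_\lambda$, gives $\ell(r\gamma)\le m\ell(r)$. Since $\ell$ is decreasing and $e^t\ell(t)\to1$, we get $\liminf\gamma\ge1$. As before, $w_\lambda/r\to w^\star$.
\end{proof}

The \emph{lexicographic minimizer} of a nonempty polyhedron $\mathcal P\subseteq\R^p$ is found by minimizing $|v_1|$ over $\mathcal P$, then $|v_2|$ with $v_1$ fixed, and so on. Each step picks the point of a closed interval nearest to $0$, so the result is unique. We use Hoffman's bound \cite{Hof52}: for each matrix $H$ there is a constant $C$ such that, for all $h$ and $u$, the distance from $u$ to $\{v:Hv\ge h\}$ is at most $C\|(h-Hu)_+\|$ whenever this set is nonempty.

\begin{lemma}\label{lem:lex}
Let $v(\rho)$ minimize $\sum_i\rho^{2i}v_i^2$ over a nonempty polyhedron $\mathcal P$. As $\rho\downarrow0$, the point $v(\rho)$ converges to the lexicographic minimizer $v^\star$.
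\end{lemma}

\begin{proof}
Assume inductively that the first $i-1$ coordinates converge. By Hoffman's bound, there is $v'\in\mathcal P$ that agrees with $v(\rho)$ on these coordinates and satisfies $v'\to v^\star$. Comparing $v(\rho)$ with $v'$ gives $v_i(\rho)^2\le(v_i^\star)^2+o(1)$.

By the same bound, there is $v''\in\mathcal P$ that agrees with $v^\star$ on the first $i-1$ coordinates and satisfies $v''-v(\rho)\to0$. The number $v''_i$ lies in the interval whose point nearest to $0$ is $v_i^\star$. Hence $(v_i''-v_i^\star)^2\le(v_i'')^2-(v_i^\star)^2=o(1)$.
\end{proof}

Suppose we divide the $i$-th coordinate of every data point by $\rho^i$ and substitute $w_i=\rho^iv_i$. The scores are unchanged, and $\|w\|^2$ becomes $\sum_i\rho^{2i}v_i^2$. After this rescaling, minimum norm solutions are thus as close as we like to lexicographic ones.

\section{The constructions}\label{sec:constr}

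\subsection{A support vector machine that tests a checksum}

\begin{lemma}\label{lem:checksum}
Let $a_1,\dots,a_N$ be positive integers, put $\sigma(S)=\sum_{j\in S}a_j$, and let $B$ be a finite set of integers. There are points $z_1,\dots,z_N$ and $3|B|+1$ anchors, together linearly independent in dimension $N+3|B|+1$, with the following property. On a sample with training set $S$ that contains all anchors, the hard-margin SVM gives every $z_i$ with $i\notin S$ a negative score if $\sigma(S)\in B$, and a positive score otherwise.
\end{lemma}

\begin{proof}
The function $\psi(t)=1-2\sum_{b\in B}(1-|t-b|)_+$ equals $-1$ on $B$ and $1$ on all other integers. We have
\[
(1-|t-b|)_+=(t-b+1)_+-2(t-b)_++(t-b-1)_+,\qquad (t-\tau)_+=(\tau-t)_++(t-\tau).
\]
So, with $K=3|B|$, there are reals $c_0,c_1,\tau_k$ and $v_k\in\{2,-\sqrt2\}$ such that
\begin{equation}\label{eq:psi}
\psi(t)=c_0+c_1t+\sum_{k=1}^Kv_k\big(v_k(t-\tau_k)\big)_+ .
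\end{equation}
Define a symmetric matrix $A$ indexed by $\{0,\dots,N\}$, and a matrix $W$ with $K$ rows, by
\[
A_{ij}=c_1a_ia_j,\quad A_{i0}=c_0a_i,\quad A_{00}=0,\qquad W_{kj}=v_ka_j,\quad W_{k0}=-v_k\tau_k\qquad(i,j\in[N]).
\]
For small $\varepsilon\in(0,1)$ the matrix $I+\varepsilon^2A$ is positive definite. Let $u_0,\dots,u_N\in\R^{N+1}$ have this Gram matrix, and put
\[
z_j=(u_j,\ \varepsilon W_{1j},\dots,\varepsilon W_{Kj})\qquad(0\le j\le N).
\]
Let $e_1,\dots,e_K$ be the unit vectors of the last $K$ coordinates. The anchors are $z_0$ and the points $\varepsilon^{-2}e_k$. The $u_j$ are linearly independent, hence so are all our points.

Fix $S$ and let $w$ be the SVM solution. The optimality conditions give $w=\sum_j\alpha_jz_j+\sum_k\mu_ke_k$ with nonnegative coefficients. Here $\alpha_j=0$ for $j\notin S\cup\{0\}$, and a positive coefficient makes its constraint tight. The constraint of the anchor $\varepsilon^{-2}e_k$ reads $\ip w{e_k}\ge\varepsilon^2$. It follows that $\ip w{e_k}=\varepsilon\max(\varepsilon,\sum_jW_{kj}\alpha_j)$. Thus, for $0\le i\le N$,
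\begin{equation}\label{eq:score}
\ip w{z_i}=\alpha_i+\varepsilon^2\Delta_i,\qquad 
\Delta_i=\sum_jA_{ij}\alpha_j+\sum_kW_{ki}\max\Big(\varepsilon,\sum_jW_{kj}\alpha_j\Big).
\end{equation}
We have $|\Delta_i|\le C(1+\|\alpha\|_\infty)$, where $C$ depends only on $A$ and $W$. For $i\in S\cup\{0\}$ the score is at least $1$, with equality unless $\alpha_i=0$. In either case
\[
|\alpha_i-1|\le C\varepsilon^2(1+\|\alpha\|_\infty).
\]
Hence $\alpha$ converges to the indicator vector of $S\cup\{0\}$ as $\varepsilon\to0$. For $i\in[N]\setminus S$ we have $\alpha_i=0$, and \eqref{eq:psi} and \eqref{eq:score} give
\[
\varepsilon^{-2}\ip w{z_i}\longrightarrow a_i\Big(c_0+c_1\sigma(S)+\sum_kv_k\big(v_k(\sigma(S)-\tau_k)\big)_+\Big)=a_i\,\psi(\sigma(S)).
\]
There are finitely many sets $S$, so a single small $\varepsilon$ works for all of them.
\end{proof}

Linearly independent points are separable, and on the samples in Lemma~\ref{lem:checksum} no point has score zero. By Lemma~\ref{lem:transfer}, we may rescale the points so that any given margin method makes the same predictions on all such samples of size at most $2n$. We do so from now on.

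Call a sample \emph{anchored} if it contains every anchor at least twice. The lemma applies to an anchored sample and to each of its leave-one-out subsamples. Points that occur in the training data are classified correctly. So for an anchored sample with training set $S$,
\begin{equation}\label{eq:rule}
\begin{aligned}
\err_P(\bar S)&=\mathbf 1\{\sigma(S)\in B\}\cdot P\{z_j:j\in[N]\setminus S\},\\
\loo(\bar S)&=\#\{j\in S:\ z_j\text{ occurs once and }\sigma(S)-a_j\in B\}.
\end{aligned}
\end{equation}
The events $\{j\in S\}$ are pairwise negatively correlated, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}\sigma(S)\le\sum_ja_j^2\Pr[j\in S].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=\lfloor1/(2\delta)\rfloor$ and $N=d(q-1)$. Then $d/(4\delta)\le N\le d/(2\delta)\le n/2$. Let $a_1,\dots,a_N$ take each of the values $1,\dots,q-1$ exactly $d$ times. Give each numbered point mass $1/(8n)$. This determines the law of the training set $S$ of $\bar S_n$.

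Since $\Pr[j\in S]\le1/8$, Markov's inequality gives $\Pr[|S|>N/2]\le1/4$. By \eqref{eq:var} and Chebyshev's inequality, $\Pr[|\sigma(S)-\E\sigma(S)|>q\sqrt N]\le1/8$. Hence there is a residue $r$ such that the set
\[
B=\{b\in\mathbb Z:\ b\equiv r\!\!\pmod q,\ \ |b-\E\sigma(S)|\le q\sqrt N\}
\]
satisfies
\begin{equation}\label{eq:bad}
\Pr\big[\sigma(S)\in B,\ |S|\le N/2\big]\ge\frac5{8q}\ge\frac{5\delta}4 .
\end{equation}
Apply Lemma~\ref{lem:checksum} with this $B$. As $|B|\le2\sqrt N+1$, the dimension is $O(d/\delta)$ and there are at most $10\sqrt n$ anchors. Divide the remaining mass, which exceeds $1/2$, equally among them.

A sample is anchored if each of its two halves contains every anchor. So for $m\ge n/2$ and large $n$, the probability that $\bar S_m$ is not anchored is at most
\[
20\sqrt n\,\exp\!\left(-\frac{\lfloor m/2\rfloor}{20\sqrt n}\right)\le e^{-\sqrt n/100}\le\frac1{4n}\le\frac\delta4 .
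\]
On an anchored sample, \eqref{eq:rule} shows that a leave-one-out mistake at $z_j$ requires $a_j\equiv\sigma(S)-r\pmod q$. At most $d$ indices satisfy this congruence, which proves (a).

If $\sigma(S)\in B$, then no index satisfies it, because $1\le a_j\le q-1$. If also $|S|\le N/2$, then the risk is at least $N/(16n)\ge d/(64n\delta)$. By \eqref{eq:bad}, with probability at least $\delta$ the sample $\bar S_n$ is anchored and has both properties. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Take $N=n^3$ and $a_j=1$ for all $j$, and spread mass $1-n^{-1/5}$ equally over the numbered points. Then $\sigma(S)=|S|$ has mean $(1-o(1))n$, and its variance is at most $n$ by \eqref{eq:var}. Choose a parity that $|S|$ takes with probability at least $1/2$. Let $B$ consist of the integers of this parity within distance $n^{3/5}$ of $\E|S|$. Apply Lemma~\ref{lem:checksum} and divide the remaining mass equally among the anchors, so that each has mass $\Omega(n^{-4/5})$.

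With probability $1-o(1)$, the sample is anchored, no numbered point is repeated, and $|S|$ is within $n^{3/5}-1$ of its mean. On this event exactly one of $|S|$ and $|S|-1$ belongs to $B$, and \eqref{eq:rule} applies. If $|S|\in B$, the leave-one-out count is $0$ and the risk is $1-o(1)$. This case has probability at least $1/2-o(1)$. If $|S|-1\in B$, the count is $|S|=(1-o(1))n$ and the risk is $0$.
\end{proof}

\begin{remark}[Intercepts and Gaussian kernels]\label{rem:kernel}
Consider the hard-margin SVM with a free intercept $b$. Add an anchor $\tau e$ in a new coordinate, and require an anchored sample to contain it twice with each label. This changes only the constant $c$. Its two constraints give $\ip we\ge(1+|b|)/\tau$. Let $w'$ be the rest of $w$, and let $w^\star$ be the solution without intercept. Then
\[
(1+|b|)^2/\tau^2+\|w'\|^2\le1/\tau^2+\|w^\star\|^2 .
\]
Hence $b\to0$ and $w'\to w^\star$ as $\tau\to0$, and all signs are preserved for small $\tau$.

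Next consider the kernel $\exp(-\|x-x'\|^2/2)$, and multiply all instances by a small $t$, as in \cite{KL03}. Expand a function of the kernel space in its Taylor features. Its value at $tx$ is $e^{-t^2\|x\|^2/2}(b+\ip wx+O(t^2r))$, and its squared norm is $b^2+\|w\|^2/t^2+r^2$, where $r$ is the norm of the part of degree at least two. Compare the optimum with a slightly enlarged linear solution. This shows that $r=O(1/t)$, and that $\|w\|$ is asymptotically at most the linear optimum. Also $b$ is bounded, since both labels occur. So $(w,b)$ converges to the linear solution with intercept, and the signs are again preserved. Other bandwidths follow by scaling.
\end{remark}

\subsection{Least squares}

Let $N=2n$ and $\theta_j=2\pi j/N$ for $j\in[N]$. For a residue $r$, consider the following part of a VT-type code:
\[
\mathcal C_r=\Big\{S\subseteq[N]:\ S\ne\emptyset,\ |S|\text{ is even},\ \sum_{j\in S}j\equiv r\!\!\pmod N\Big\}.
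\]
For a small parameter $t$, put $\phi=\pi r/N+t$ and
\[
f_1(\theta)=1,\qquad f_{2k}(\theta)=\cos(k\theta-\phi),\qquad f_{2k+1}(\theta)=\sin(k\theta-\phi)\qquad(k\ge1).
\]
Let $V_m$ be the span of $f_1,\dots,f_m$.

\begin{lemma}\label{lem:trig}
There is $h\in\R^N$ with the following properties. For all small $t>0$ and every nonempty $S\subseteq[N]$, there is a unique $I_S\in V_{|S|}$ with $I_S(\theta_j)=h_j$ for all $j\in S$. Moreover, as $t\downarrow0$:
\begin{enumerate}
\item[(i)] if $S\notin\mathcal C_r$, then $I_S$ remains bounded;
\item[(ii)] if $S\in\mathcal C_r$ and $i\notin S$, then $t\,I_S(\theta_i)$ has a nonzero limit.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $V_{2k+1}$ consists of all trigonometric polynomials of degree at most $k$, whatever the value of $t$. A nonzero element has at most $2k$ zeros on the circle. Hence, for $|S|=2k+1$, the interpolant exists, is unique and does not depend on $t$.

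Now let $|S|=2k$. The elements of $V_{2k+1}$ that vanish at the nodes of $S$ are the multiples of $\prod_{j\in S}\sin((\theta-\theta_j)/2)$. Expanding the sines into exponentials shows that one such multiple $Q$ has top-degree term $\cos(k\theta-\beta)$, where $\beta=\frac\pi N\sum_{j\in S}j$.

Let $L_t$ be the linear functional on $V_{2k+1}$ that returns the coefficient of $f_{2k+1}$. It is continuous in $t$, its kernel is $V_{2k}$, and
\[
L_t(Q)=\sin(\beta-\phi).
\]
For small $t$ this number is bounded away from $0$ if $S\notin\mathcal C_r$, and it equals $\pm\sin t$ if $S\in\mathcal C_r$. Fix an interpolant $H\in V_{2k+1}$ of $h$ on $S$ that does not depend on $t$. For small $t>0$, the unique interpolant in $V_{2k}$ is
\[
I_S=H-\frac{L_t(H)}{L_t(Q)}\,Q .
\]
This proves (i). As $Q(\theta_i)\ne0$ for $i\notin S$, it also proves (ii), provided that $L_0(H)\neq0$.

For $S\in\mathcal C_r$ we have $L_0(Q)=0$. So $L_0(H)$ does not depend on the choice of $H$, and it is a linear function of $h$. This function is not identically zero, as the choice $h_j=\sin(k\theta_j-\pi r/N)$ shows. It remains to pick $h$ outside finitely many hyperplanes.
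\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
The distribution is uniform on $N$ numbered points, with no anchors. We first choose $r$. Suppose the first $n-1$ draws show $k$ distinct points. The last draw repeats one of them with probability $k/N\le1/2$, and is new otherwise. Thus
\[
\Pr[|S|\text{ is even}]\ge\frac{\E k}{N}=1-\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac14 .
\]
Fix $r$ with $\Pr[S\in\mathcal C_r]\ge1/(8n)$, and take $h$ from Lemma~\ref{lem:trig}.

A sample of size $n$ misses at least $n$ points. Replacing $h$ by $-h$ reverses the sign of every limit in part (ii) of the lemma. So for one of these two choices, which we adopt, the following event has probability at least $1/(16n)$:
\begin{equation}\label{eq:event}
S\in\mathcal C_r,\text{ and the limit in (ii) is negative for at least }n/2\text{ indices }i\notin S .
\end{equation}

Put $b_j=1+\sqrt t\,h_j$ and
\[
z_j=\big(f_N(\theta_j),f_{N-1}(\theta_j),\dots,f_1(\theta_j)\big)/b_j .
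\]
For nonempty $S$, the equations $\ip v{z_j}=1$, $j\in S$, say that $v$ is the coefficient vector of a function that takes the value $b_j$ at $\theta_j$. By Lemma~\ref{lem:trig}, exactly one such function lies in $V_{|S|}$, namely $1+\sqrt t\,I_S$. Its first $N-|S|$ coefficients vanish, so it is the lexicographic minimizer. Taking $S=[N]$ shows that the points are separable.

The lexicographic minimizer gives $z_i$ the score $(1+\sqrt t\,I_S(\theta_i))/b_i$, which equals $1$ for $i\in S$. As $t\downarrow0$, this score tends to $1$ for all $i$ if $S\notin\mathcal C_r$. It tends to $-\infty$ for the indices in \eqref{eq:event}. Fix $t$ so small that the scores of the first kind lie within $\eta/2$ of $1$, and those of the second kind lie below $-2/\eta$.

By Lemma~\ref{lem:lex}, we can rescale the coordinates so that, for every nonempty $S$, the scores of the minimum norm solution $w_S$ are within $\eta/4$ of these values. For $\lambda=0$ the algorithm returns $w_S$. For $\lambda>0$, multiply all points by a further large factor $R$, which amounts to dividing $\lambda$ by $R^2$. The ridge solution lies in the span of the training points. Comparison with $w_S$ bounds each of its training residuals by $\sqrt\lambda\,\|w_S\|/R$. So it converges to $w_S$, uniformly over all multiplicities, and for large $R$ the scores move by at most another $\eta/4$.

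Part (b) now follows from \eqref{eq:event}, since $n/2$ points have mass $1/4$. Part (a) is trivial for samples of size one. In a larger sample, a left-out point $z_j$ has a score outside $[1-\eta,1+\eta]$ only if it occurs once and $S\setminus\{j\}\in\mathcal C_r$. The last condition determines $j$ modulo $N$, so it holds for at most one $j$.
\end{proof}

\subsection{Arbitrary rules with large margins}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Use the coordinates $u,\ p_1,\dots,p_N,\ g_1,\dots,g_s,\ \xi_1,\dots,\xi_N$, in this order. The coordinate $p_j$ stands for the $j$-th input of the circuit, and $g_k$ for its $k$-th gate in a topological order. Write $g_k',g_k''$ for the coordinates that feed gate $k$, and $o_j$ for the coordinate of the $j$-th output. We specify each example $z$ by its constraint $\ip vz\ge1$. Let $\kappa=\eta/2$ and $\Lambda=2+1/\eta$. The anchors are
\[
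u\ge1,\qquad g_k+g_k'+g_k''\ge1,\qquad u+\xi_j\ge1,\qquad u+\xi_j-\Lambda(o_j-p_j)\ge1,
\]
for $k\in[s]$ and $j\in[N]$. The $j$-th numbered example is
\[
(1-\kappa)u+\kappa p_j-\xi_j\ge1 .
\]

Given $S$, define $v^\star$ as follows. Set $u=1$ and $p_j=\mathbf 1\{j\in S\}$, give each $g_k$ its value in the circuit, and set $\xi_j=\Lambda(o_j-p_j)_+$. This vector satisfies all anchors. It also satisfies the examples in $S$, for which $\xi_j=0$. Taking $S=[N]$ shows separability.

We claim that $v^\star$ is the lexicographic minimizer. First, every feasible vector has $u\ge1$. Given $u=1$, the anchors force $\xi_j\ge0$, so example $j$ forces $p_j\ge1$ for $j\in S$. For $j\notin S$, the value $p_j=0$ is clearly minimal. Given the earlier coordinates, we have $|g_k|\ge(1-g_k'-g_k'')_+$, which is the NOR of the two inputs. Finally, the anchors force $\xi_j\ge\Lambda(o_j-p_j)_+$. The vector $v^\star$ attains each of these bounds, which proves the claim.

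For $j\notin S$, the vector $v^\star$ gives example $j$ the score $1-\eta/2-\Lambda o_j(S)$. This satisfies the required inequalities strictly. Rescaling the coordinates as in Lemma~\ref{lem:lex} completes the proof.
\end{proof}

\begin{corollary}
Let $\eta\in(0,1)$, let $n$ be large, and let $d(\log n)^3/n\le\delta\le1/8$. There is a separable distribution under which the hard-margin SVM behaves as follows. For each $m\ge n/2$, with probability at least $1-e^{-\Omega(\log^2n)}$, all but at most $d$ of the leave-one-out scores of $\bar S_m$ are at least $1-\eta$. With probability at least $\delta$ over $\bar S_n$, a set of mass at least $d/(64n\delta)$ receives scores at most $-1/\eta$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with Theorem~\ref{thm:circuit} in place of Lemma~\ref{lem:checksum}. Use the circuit all of whose outputs test $\sigma(S)\equiv r\pmod q$. It has $O(N\log q)=O(n/\log^2n)$ gates. Each anchor therefore has mass $\Omega(\log^2n/n)$, and a sample of size at least $n/2$ is anchored with probability at least $1-e^{-\Omega(\log^2n)}\ge1-\delta/4$. The rest of the argument is unchanged.
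\end{proof}

\end{document}
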